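# On the Size of the Prediction Head in Graph Neural Networks: An Unconditional Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. showed that Graph Neural Networks (GNNs) with constant depth, width $O(n)$ and polynomial precision cannot decide connectivity or isomorphism unless $\mathsf{TC}^0=\mathsf{NC}^1$. We study how far this result extends without the assumption, by counting the neurons in the head that follows the readout. Node identifiers and heads of any depth are allowed. If the readout and head use exact arithmetic, connectivity takes $\Theta(n\log n)$ neurons. The lower bound also covers isomorphism, so it rules out width $O(n)$ for both problems. With the floating-point arithmetic of Li et al., the answer changes: on bounded-degree graphs, the readout and head need $\widetilde\Theta(\sqrt n)$ units in total. Rounding errors therefore give a nearly quadratic saving, and no larger saving is possible up to logarithmic factors, even with $2^{\sqrt n}$ bits of precision.

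## 1 Introduction

A GNN classifies a graph in three stages. Message passing computes an embedding at each node, a readout pools the embeddings, and a prediction head makes the decision. When there are few layers, any reasoning about distant parts of the graph falls to the head.

Li, Liang, Shi, Song, Wang and Zhang [LLS+25] place this pipeline in uniform $\mathsf{TC}^0$ when it has $O(1)$ layers, width $d=O(n)$ and precision $p=\mathrm{poly}(n)$. They deduce that it cannot solve connectivity, $s$-$t$ connectivity or isomorphism unless $\mathsf{TC}^0=\mathsf{NC}^1$. This raises a quantitative question:

> *How large must the head be to decide connectivity, with no complexity assumption, and does the answer depend on the arithmetic?*

The usual unconditional arguments fail in this regime. Weisfeiler-Lehman bounds do not apply once nodes carry identifiers. Counting the bits that pass through the readout does not help either, since the pooled vector can hold the entire graph.

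We count nonlinear operations instead. On suitable graphs, every pooled coordinate is a sum of contributions from two distant halves. We bound how much a ReLU or a rounding can reveal about such a sum. We then construct heads that match the resulting bounds.

Our contributions are the following.

- With exact readout and head, an $m$-layer GNN needs $\Omega(\frac nm\log\frac nm)$ units to decide connectivity or isomorphism. In the architecture of [LLS+25], this excludes $d=O(n)$ even for $m=o(\log n)$ (Theorem 5.5, Corollary 5.7).
- One GIN layer of width $2n$ and a head with $O(n\log n)$ neurons decide connectivity on all graphs (Theorem 6.4).
- In floating point with $p\le2^{\sqrt n}$ and $m=O(1)$, connectivity needs $\Omega(\sqrt{n\log n})$ units (Theorem 5.5). On bounded-degree graphs, which include the hard instances, $\sqrt n\,\mathrm{polylog}(n)$ units suffice (Theorem 6.7).

These results do not remove the assumption from every case of [LLS+25]. Section 6.4 states what remains conditional.

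**Roadmap.** Section 2 covers related work and Section 3 fixes the model. Section 4 analyzes the readout and head. Section 5 proves the lower bounds, Section 6 gives the constructions, and Section 7 concludes.

## 2 Related Work

### 2.1 Limitations of Graph Neural Networks

Loukas [Lou20a, Lou20b] and Cui et al. [CGWS24] prove lower bounds by counting transmitted symbols. The resulting width bounds shrink in proportion to the precision. Nerem et al. [NBV+26] treat random features under a Lipschitz bound that is independent of the graph size. We allow a different network with arbitrary weights for each $n$.

Grohe [Gro24] shows that bounded-depth, polynomial-size GNNs with random features and a readout in every layer capture non-uniform $\mathsf{TC}^0$. Superpolynomial lower bounds for that model are therefore circuit lower bounds. The single final readout of [LLS+25] is what allows tight unconditional bounds here.

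### 2.2 Communication Complexity and Neural Networks

Roychowdhury, Orlitsky and Siu [ROS94] used communication arguments to prove linear gate lower bounds for threshold circuits. Kozachinskiy [Koz24] bounds the output network of one-layer transformers at infinite precision using VC dimension. Our measure of a rectangle partition, and its behavior under comparisons, come from Chattopadhyay, Lovett and Vinyals [CLV19].

Raz and Spieker [RS95] proved an $\Omega(n\log\log n)$ nondeterministic communication bound for connectivity, and Zhang [Zha26] raised it to $\Omega(n\log n)$. Our exact-arithmetic lower bound transfers that theorem to GNNs. The main new technical steps are the analysis of rounding (Lemma 4.3) and the two constructions.

The first construction uses the cancellation of signed incidence vectors from graph sketching [AGM12] and a derandomized form of the classical random-mate contraction. The second uses a variant of floating-point splitting [Dek71] and Clos routing [Clo53]. Foerster [Foe17] observed that floating-point effects can serve as a nonlinearity in neural networks.

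## 3 Preliminary

**Notations.** Graphs are simple and undirected, with nodes $[n]=\{1,\dots,n\}$ and adjacency matrix $A$. The neighborhood of $v$ is $\Gamma(v)$. We write $\mathbf 1[\cdot]$ for an indicator. Logarithms have base 2.

### 3.1 Floating Point Numbers

We use the model of [Chi24, LLS+25]. A $p$-bit number, $p\ge2$, has the form $\sigma2^e$ for integers with $|\sigma|\in\{0\}\cup[2^{p-1},2^p)$ and $-2^p\le e<2^p$. The map $\mathrm{round}_p$ returns the nearest such number, with ties going to the even significand. Each basic operation returns its rounded exact result. An iterated sum is rounded once, after summation. We assume that no overflow occurs.

### 3.2 Graph Neural Networks

**Definition 3.1 (Local encoder).** Fix node features that do not depend on the edges. An *$m$-local encoder* of width $d$ assigns each node $v$ an embedding in $\mathbb R^d$. This embedding is an arbitrary function of $v$, the features, and the edges having an endpoint within distance $m$ of $v$.

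This covers $m$ layers of GCN, GIN or GAT, in exact or floating-point arithmetic. The features may include identifiers. Our constructions use only the GIN layer of [LLS+25],
$$X\mapsto\mathsf{ReLU}\big((A+(1+\epsilon)I)XW\big).$$

**Definition 3.2 (Readout and head).** The *readout* is the coordinatewise average or maximum of the embeddings over a fixed set of nodes. A *head* is a sequence of $N$ neurons. Each neuron applies ReLU to an affine function of the readout and earlier neurons. The network accepts if one final affine function is positive. Its number of *units* is $s=d+N$.

The head in [LLS+25] has one hidden layer and $N=d$. For isomorphism, the two graphs may be pooled together or separately.

**Definition 3.3 (Arithmetic).** A network is *exact* if its readout and head use real arithmetic. In a *floating-point* network:

- The average readout rounds the sum and then the quotient.
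- An affine function rounds each product, then their sum, and then the result of adding the bias.

### 3.3 Communication Complexity

Alice and Bob hold edge sets $E_A,E_B$ on $[k]$. A *rectangle* is a product of a set of Alice's inputs and a set of Bob's inputs.

**Lemma 3.4 (Nondeterministic complexity of connectivity, [Zha26]).** Every family of rectangles whose union is the set of inputs with $E_A\cup E_B$ connected has $2^{\Omega(k\log k)}$ members.

**Fact 3.5 (Lindsey's lemma).** For $f,g:\{0,1\}^k\to[0,1]$ and independent uniform $x,y$,
$$\big|\mathbb E[f(x)g(y)(-1)^{\langle x,y\rangle}]\big|\le2^{-k/2}.$$

## 4 Complexity of the Readout and Prediction Head

We treat comparisons in Section 4.1, rounding in Section 4.2, and the whole network in Section 4.3.

Alice and Bob have independent uniform inputs from finite sets. We generate these inputs from uniform points $x,y\in[0,1]$, using intervals of equal length. This lets us cut sets exactly in half. All functions below take finitely many values.

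**Definition 4.1 (Cost and split functions).** A *partition* is a countable partition into rectangles, up to a null set. With $\mu$ denoting area, its *cost* is $\sum_R\mu(R)^{0.9}$. A function is *split* on $R$ if it equals $a(x)+b(y)$ there.

Affine combinations of split functions are split.

### 4.1 Computing Comparisons

**Lemma 4.2 (Comparisons, after [CLV19]).** If $f$ is split on $R$, then $R$ has a partition of cost at most $3\mu(R)^{0.9}$ such that $\mathbf 1[f\ge0]$ is constant on each piece.

*Proof.* Write $f=a+b$. Cut Alice's side into halves of equal measure, with $a\le\alpha$ on the lower half and $a\ge\alpha$ on the upper half. Cut Bob's side likewise at a median $\beta$ of $b$.

If $\alpha+\beta\ge0$, then $f\ge0$ on the product of the upper halves. Otherwise $f<0$ on the product of the lower halves. Keep that quadrant and recurse on the other three. The uncovered area tends to zero, and the cost is
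$$\mu(R)^{0.9}\sum_{j\ge1}3^{j-1}4^{-0.9j}<3\mu(R)^{0.9}.\qquad\square$$

We call this refinement a *comparison*. It makes $\mathsf{ReLU}(f)$ split on every piece. Applying it to $-f$ tests a strict inequality.

### 4.2 Computing Rounded Products

Rounding is harder, because the position at which a sum is rounded depends on both players.

**Lemma 4.3 (Rounding).** Let $f$ be split on $R$, and let $w_1,\dots,w_q$ be real constants, $q\ge1$. Then $R$ has a partition of cost at most
$$(p+1)\,2^{O(q)}\mu(R)^{0.9}$$
such that every $\mathrm{round}_p(w_if)$ is split on each piece.

*Proof.* Two comparisons determine whether $f$ is positive, zero or negative. The zero case is trivial, and rounding commutes with negation. So assume that $f=a+b>0$ and all $w_i>0$.

*Step 1: Removing cancellation.* Since $f>0$ on the whole current rectangle, $\min a+\min b>0$. Move a constant between $a$ and $b$ to make both positive. Compare $a$ with $b$. By symmetry, consider a piece on which $a\ge b$. With $e(x)=\lfloor\log a(x)\rfloor$, we have
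$$2^{e(x)}\le f<2^{e(x)+2}.$$

*Step 2: Aligning the exponents.* Compare $b(y)$ with $2^{e(x)-p}$. Call a piece *dominated* if $b<2^{e-p}$ on it. On any other piece, fix one $y$. Every $x$ in the piece satisfies
$$\log b(y)-1<e(x)\le\log b(y)+p.$$
So $e$ takes at most $p+1$ values. Divide the piece according to $e$, which multiplies its cost by at most $p+1$. Now each piece is dominated or has constant $e$.

*Step 3: Rounding each product.* Fix $w=w_i$ and put $\omega=\lfloor\log w\rfloor$. Two comparisons with constants handle underflow, where the result is zero or the least positive floating-point number.

Otherwise, note that $wf\in[2^{\omega+e},2^{\omega+e+3})$. Two comparisons make $\lfloor\log(wf)\rfloor-e(x)$ constant. The rounding unit
$$u=2^{\lfloor\log(wf)\rfloor-p+1}$$
is then a function of $x$ alone. On a dominated piece, $wb<2^{\omega+1+e-p}\le u$. On every other piece, $u$ is constant.

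In both cases we can write
$$wa=a'(x)+a''(x),\qquad wb=b'(y)+b''(y),$$
where $a',b'$ are multiples of $2u$ and $0\le a'',b''<2u$. On a dominated piece we take $b'=0$. Hence
$$\mathrm{round}_p(wf)=a'+b'+ju,$$
where $j\in\{0,\dots,4\}$ is the integer nearest to $(a''+b'')/u$, with ties to even.

Four comparisons of $a''+b''$ with $u/2,3u/2,5u/2,7u/2$ make $j$ constant. The rounded value is then split. Step 3 uses $O(1)$ comparisons per product, which gives the bound. $\square$

### 4.3 Main Result: Partitions for Graph Neural Networks

Define the *load* $\Lambda$ of a network by the following table.

| Arithmetic | Readout | Head | $\Lambda$ |
|---|---|---|---|
| Exact | Average | Any | $N+1$ |
| Exact | Maximum | Any | $s$ |
| Floating point | Maximum | One hidden layer | $s\log p$ |
| Floating point | All other cases | | $s^2+s\log p$ |

**Theorem 4.4 (Partition bound).** Suppose each node embedding depends only on $x$ or only on $y$. Then there is a partition of cost $2^{O(\Lambda)}$ such that the network's decision is constant on each piece.

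*Proof.* Start with the unit square, which has cost 1. Follow the computation, refining the partition so that all values computed so far are split on each piece. The cost factors of successive refinements multiply.

Sums of embeddings are already split. Each coordinate of a maximum readout needs one comparison, as do each ReLU and the final decision. This proves the exact cases.

In floating point, apply Lemma 4.3 once to each readout coordinate and each neuron, with all its outgoing weights as the constants. Also apply it to each rounded sum, quotient and bias addition. There are $O(s)$ applications with $O(s^2)$ constants in total. The cost is therefore $2^{O(s^2+s\log p)}$.

After the comparisons for a maximum readout, each pooled coordinate depends on only one player on each piece. Its rounded multiples are split without further refinement. With one hidden layer, only $O(s)$ other roundings remain, which gives the third row. $\square$

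## 5 Hardness

We now construct graphs to which Theorem 4.4 applies. Throughout, $m\ge1$ and $n/m$ exceeds a sufficiently large constant.

### 5.1 Graph Connectivity Problem

**Definition 5.1 (Stretched graph).** Let $E_A,E_B$ be edge sets on at most $n/(2m+2)$ *terminals*. Replace each terminal by a path on $2m+2$ nodes, and lengthen one designated path to reach $n$ nodes in total. Place $E_A$ on the left ends of the paths and $E_B$ on the right ends.

**Lemma 5.2 (Locality).** On stretched graphs, each embedding of an $m$-local encoder depends only on $E_A$ or only on $E_B$.

*Proof.* The first $m+1$ nodes of each path are at distance greater than $m$ from all right ends. The remaining nodes are at distance greater than $m$ from all left ends. $\square$

For permutations $a,b\in S_k$, take terminals $P_1,\dots,P_k,Q_1,\dots,Q_k$. Give Alice the edges $P_iQ_{a(i)}$ and Bob the edges $Q_jP_{b(j)}$. The stretched graph $G_{a,b}$ is 2-regular. It is connected, and hence isomorphic to the cycle $C_n$, exactly when $ba$ is a $k$-cycle.

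**Lemma 5.3 (Connected rectangles are small).** Suppose $ba$ is a $k$-cycle for all $(a,b)\in\mathcal A\times\mathcal B\subseteq S_k^2$. Then this rectangle has density $\rho\le2^{-\Omega(k\log k)}$.

*Proof.* Call $(a,b)$ *good* if $ba$ is a $k$-cycle. The maps
$$(a,b)\mapsto(hag^{-1},gbh^{-1}),\qquad g,h\in S_k,$$
preserve rectangles and act transitively on good pairs. A random image of $\mathcal A\times\mathcal B$ contains any given good pair with probability at least $\rho$. By a union bound, some $O(\rho^{-1}k\log k)$ images cover all good pairs.

Each image $\mathcal A'\times\mathcal B'$ defines a rectangle of edge sets on $[k]$. Include $E_A$ if some $a\in\mathcal A'$ has each of its cycles inside a component of $E_A$. Treat $E_B$ in the same way. Every input in this rectangle is connected, because the $k$-cycle $ba$ preserves its components.

Conversely, take a spanning tree of a connected input and regard its edges as transpositions. Let $a$ be a product of Alice's tree edges and $b$ a product of the remaining ones. In the product $ba$, each successive transposition joins two different cycles. So $(a,b)$ is good, and the input is covered.

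Lemma 3.4 now gives $\rho^{-1}k\log k\ge2^{\Omega(k\log k)}$. $\square$

### 5.2 Inner Product Instances

A second family handles $s$-$t$ connectivity and random features. Reductions of this kind appear in [IKL+12].

**Lemma 5.4.** For some $k=\Theta(n/m)$ there are stretched graphs $H_{x,y}$, indexed by $x,y\in\{0,1\}^k$, with $E_A$ depending only on $x$ and $E_B$ only on $y$, for which the following are equivalent:

1. $\langle x,y\rangle$ is odd.
2. $H_{x,y}$ is connected.
3. Two fixed nodes are connected in $H_{x,y}$.
4. $H_{x,y}$ is isomorphic to a fixed graph.

*Proof.* Use terminals $(i,\sigma)$ for $i\in[k+1]$ and $(i,\sigma,c)$ for $i\in[k]$, where $\sigma,c\in\mathbb F_2$. Alice joins $(i,\sigma)$ to $(i,\sigma,x_i)$. Bob joins $(i,\sigma,c)$ to $(i+1,\sigma+cy_i)$.

This creates two disjoint tracks, running from $(1,\sigma)$ to $(k+1,\sigma+\langle x,y\rangle)$. Each terminal $(i+1,\sigma)$ also has exactly one pendant terminal attached. Alice adds an edge from $(1,0)$ to $(k+1,0)$. We stretch the graph with $(1,0)$ as the designated terminal.

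The extra edge joins the two tracks exactly when the inner product is odd. This is also exactly when $(1,0)$ is connected to $(k+1,1)$. The shapes of the tracks do not depend on $x,y$, so all connected instances are isomorphic. $\square$

### 5.3 Hardness Results

**Theorem 5.5.** If a network with an $m$-local encoder decides connectivity or isomorphism on all 2-regular $n$-node graphs, then
$$\Lambda=\Omega\Big(\frac nm\log\frac nm\Big).$$
In particular, let $m=O(1)$. An exact network needs $\Omega(n\log n)$ units, and with average readout it needs that many neurons at any width. A floating-point network with $p\le2^{\sqrt n}$ needs $\Omega(\sqrt{n\log n})$ units.

*Proof.* Use $G_{a,b}$ with $k=\lfloor n/(4m+4)\rfloor$ and uniform $a,b$. For isomorphism, pair it with a fixed $C_n$, whose embeddings are constants. By Lemma 5.2, Theorem 4.4 applies.

The accepting pieces have total area $1/k$, the probability that $ba$ is a $k$-cycle. A piece of area $\mu(R)$ projects to a rectangle of permutations of density at least $\mu(R)$. Lemma 5.3 therefore gives
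$$\frac1k=\sum_{R\text{ accepting}}\mu(R)^{0.1}\mu(R)^{0.9}\le2^{-\Omega(k\log k)}\,2^{O(\Lambda)}.\qquad\square$$

**Theorem 5.6.** Allow random features whose distribution does not depend on the edges. If a network with an $m$-local encoder solves connectivity, $s$-$t$ connectivity or isomorphism with probability at least $2/3$ on every input, then $\Lambda=\Omega(n/m)$.

*Proof.* Use $H_{x,y}$ with uniform $x,y$. By averaging, fix features that give accuracy at least $2/3$. The decision then has correlation at least $1/3$ with inner product. By Fact 3.5, a piece $R$ of the partition contributes at most
$$\min\{\mu(R),2^{-k/2}\}\le2^{-k/20}\mu(R)^{0.9}$$
to this correlation. Thus $1/3\le2^{-k/20}\,2^{O(\Lambda)}$. $\square$

**Corollary 5.7 (The architecture of [LLS+25]).** With constantly many layers, deciding connectivity or isomorphism requires:

1. $d=\Omega(n\log n)$ with exact readout and head;
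2. $d=\Omega(n\log n/\log p)$ in floating point with maximum readout;
3. $d=\Omega(\sqrt{n\log n})$ in floating point with average readout and $p\le2^{\sqrt n}$.

In the first case, $d=O(n)$ is impossible even with $o(\log n)$ layers.

*Proof.* Put $N=d$ in Theorem 5.5. $\square$

**Remark 5.8.** The first case includes every floating-point network whose decisions are unchanged when its readout and head are evaluated exactly. Using [RS95] in place of Lemma 3.4 gives $d=\Omega(n\log\log n)$, which already excludes linear width.

## 6 Tightness

Section 6.1 builds an encoder. Sections 6.2 and 6.3 attach an exact head and a floating-point head to it.

### 6.1 Computing Neighborhood Sums

**Lemma 6.1.** For $j\in[q]$, fix a set $T_j\subseteq[n]$ and an integer function $\varphi_j$ on $[n]$ with $|\varphi_j|\le U$. Put
$$z_j=\sum_{v\in T_j}\sum_{u\in\Gamma(v)}\varphi_j(u).$$
There is one GIN layer of width $2q$, with fixed features and average readout, such that each $z_j$ is a difference of two pooled coordinates plus a constant. All intermediate values are integers of magnitude $O(n^4U)$.

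*Proof.* Set $\epsilon=n-1$. For each $j$, give node $v$ the features $\varphi_j(v)$ and $2\cdot\mathbf 1[v\in T_j]-1$. Call their values after convolution $\xi_v$ and $\sigma_v$. Then
$$\xi_v=n\varphi_j(v)+\sum_{u\in\Gamma(v)}\varphi_j(u),\qquad|\xi_v|<K:=2nU.$$
Also $\sigma_v\ge1$ on $T_j$ and $\sigma_v\le-1$ elsewhere.

Output $\mathsf{ReLU}(n\xi_v+nK\sigma_v)$ and $\mathsf{ReLU}(nK\sigma_v)$. Their difference is $n\xi_v\mathbf 1[v\in T_j]$. Its average over all nodes is $z_j+n\sum_{v\in T_j}\varphi_j(v)$. $\square$

### 6.2 An Optimal Exact Head

A *word* is an integer of magnitude at most $U=2^{Cn^2}$, for a sufficiently large constant $C$. Affine combinations need no neurons, since later neurons can absorb them. For words $x,y$ and a bit $b$,
$$\mathbf 1[x\ge y]=\mathsf{ReLU}(x-y+1)-\mathsf{ReLU}(x-y),$$
$$bx=\mathsf{ReLU}(x+(2b-1)U)-bU.$$
So comparisons, Boolean gates and conditional assignments take $O(1)$ neurons. An $\ell$-bit number can be unpacked with $O(\ell)$ neurons, starting from its top bit. Sorting $k$ records of $O(1)$ words takes $O(k\log k)$ neurons, using a sorting network of that size [AKS83].

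**Lemma 6.2 (Table operations).** Let $k,a\le n$. Table entries and indices may be values computed by the head.

1. Reading $k$ entries from a table of $a$ words takes $O((a+k)\log n)$ neurons.
2. Given $k$ words with indices in $[k]$, summing the words for each index takes $O(k\log n)$ neurons.
3. If $k\le a$ and the entries lie in $\{0,\dots,n\}$, reading $k$ entries takes $O(\sqrt{ak}\log n)$ neurons.

*Proof.* For (1), sort entries and requests together by index, with entries first in ties. Scan the list, copying the latest entry into each request. Then sort back to the original order.

For (2), add one marker per index and sort it after the words with that index. Scan with a running sum, storing and resetting the sum at each marker. Then sort back.

For (3), choose a power of two $b=\Theta(\sqrt{a/k})$. Pack each block of $b$ entries into one word, which is an affine operation. Unpack each index to find its block and offset. Fetch the blocks by (1), unpack them, and select the requested entries. This takes $O((a/b+kb)\log n)$ neurons. $\square$

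Let $\lambda=\lceil\log(n+1)\rceil$. For $u<v$, give the pair $\{u,v\}$ the index $e(u,v)=2^\lambda u+v$. Define
$$z_v=\sum_{\substack{u\in\Gamma(v)\\u>v}}4^{e(v,u)}-\sum_{\substack{u\in\Gamma(v)\\u<v}}4^{e(u,v)},\qquad z(S)=\sum_{v\in S}z_v.$$

**Lemma 6.3 (Finding an outgoing edge).** We have $z(S)=0$ exactly when no edge leaves $S$. Otherwise, $O(\log n)$ neurons compute from $z(S)$ a node outside $S$ that is adjacent to $S$.

*Proof.* Internal edges cancel. An outgoing edge of index $e$ contributes $\pm4^e$, with positive sign exactly when its smaller endpoint is in $S$. If $e$ is the largest outgoing index, the other terms total less than $4^e/3$ in magnitude. Hence $z(S)$ has the sign of the top term, and
$$4^e<2|z(S)|<4^{e+1}.$$

Put $M=2^{2\lambda}$ and start with $y=2|z(S)|$. For $i=2\lambda-1,\dots,0$, compute $b_i=\mathbf 1[4^{2^i}y<4^M]$, and multiply $y$ by $4^{2^i}$ if $b_i=1$. The bits $b_i$ spell $M-1-e$. They give both endpoints, and the sign of $z(S)$ selects the outside one. $\square$

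**Theorem 6.4.** One GIN layer of width $2n$, an average readout, and an exact head with $O(n\log n)$ neurons decide connectivity on all $n$-node graphs.

*Proof.* Lemma 6.1, with singleton sets $T_j$, supplies $z_1,\dots,z_n$.

Fix strings $\gamma_1,\dots,\gamma_n$ of length $\ell=\lceil100\ln n\rceil$ with the following property: for every $i\ne i'$, at least $\ell/8$ positions have a 0 in $\gamma_i$ and a 1 in $\gamma_{i'}$. Random strings fail for a given pair with probability at most $e^{-\ell/32}$, so such strings exist.

*State.* Put $k_0=n$ and $k_{t+1}=\lfloor7k_t/8\rfloor$, and run phase $t$ whenever $k_t\ge2$. At the start of phase $t$, unless an alarm has been raised, the head holds:

- the number $c\le k_t$ of parts in a partition $S_1,\dots,S_c$ of the nodes into connected sets;
- the words $z(S_1),\dots,z(S_c)$, padded with zeros to $k_t$ slots;
- tables $\pi_1,\dots,\pi_t$, where $\pi_j$ has $k_{j-1}$ entries and maps each part of phase $j-1$ to the part of phase $j$ containing it.

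Initially the parts are singletons. Call slot $i$ *active* if $i\le c$.

*One phase.*

1. If $c\ge2$ and an active slot holds zero, raise an alarm. Then reset $c$ to 1 and all slots to zero, so that later values stay in range.
2. For each nonzero slot $i$, find an outside neighbor by Lemma 6.3. Follow it through $\pi_1,\dots,\pi_t$, using Lemma 6.2(3), to find its part $f(i)\ne i$. Zero slots make a dummy request for node 1 and set $f(i)=i$.
3. Fetch and unpack each $\gamma_{f(i)}$. Say that slot $i$ *moves* at position $j$ if $\gamma_i(j)=0$ and $\gamma_{f(i)}(j)=1$. Select a position with the most moving slots.
4. Merge each moving part $i$ into $f(i)$. To do so, let $\rho(i)$ count the nonmoving active slots up to $i$. Set $\pi_{t+1}(i)=\rho(f(i))$ if $i$ moves, and $\pi_{t+1}(i)=\rho(i)$ otherwise. Sum the words by these indices, set $c=\rho(k_t)$, and keep the first $k_{t+1}$ slots.

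*Correctness.* A target of a move has bit 1 at the selected position, so it does not move itself. Every merge follows an edge, so the new parts are connected.

Suppose $c\ge2$ and there is no alarm. Each active slot moves at $\ell/8$ or more positions, so at least $c/8$ slots move at the selected one. The new count is at most $\lfloor7c/8\rfloor\le k_{t+1}$. If $c=1$, it remains 1. This maintains the invariant.

An alarm exhibits a proper part with no outgoing edge. If no alarm occurs, the process ends with one connected part. The head therefore accepts exactly when no alarm occurs.

*Size.* Phase $t$ uses
$$O\Big(k_t\log n+\sum_{j<t}\sqrt{k_jk_t}\,\log n\Big)=O\big(\sqrt{nk_t}\,\log n\big)$$
neurons. Since $k_t\le(7/8)^tn$, the total is $O(n\log n)$. $\square$

All weights and values in this construction are integers with polynomially many bits. It therefore also runs in floating point at a sufficiently large polynomial precision, with no rounding error.

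### 6.3 A Nearly Optimal Floating-Point Head

In floating point, each weight performs its own nonlinear operation. The next expression is identically zero in exact arithmetic. Write $\mathrm{bit}_t(x)$ for the coefficient of $2^t$ in the binary expansion of $x$.

**Lemma 6.5 (Reading a bit from rounding errors).** Let $x$ be odd with $0<x<2^{p-3}$, and let $y=2^{p-1}+x$. For $2\le t\le p-2$,
$$\mathrm{round}_p\big((1+2^{-t})y\big)-\mathrm{round}_p\big((2+2^{-t})y\big)+y=\mathrm{bit}_{t-1}(x)-\mathrm{bit}_t(x).$$

*Proof.* Both multipliers are $p$-bit numbers. For $j\in\{t,t+1\}$, the product $(1+2^{-j})y$ lies in $[2^{p-1},2^p)$, so it is rounded to the nearest integer. There is no tie, because $x$ is odd and $j\ge2$. Thus
$$\mathrm{round}_p\big((1+2^{-j})y\big)=y+2^{p-1-j}+\lfloor x/2^j\rfloor+\mathrm{bit}_{j-1}(x).$$
Subtract twice the identity for $j=t+1$ from the identity for $j=t$, and add $y$. The claim follows from $\lfloor x/2^t\rfloor-2\lfloor x/2^{t+1}\rfloor=\mathrm{bit}_t(x)$. $\square$

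Fix a constant $L\ge3$ and put $h=2^{L-2}$. A *register* with $F$ fields consists of three neurons, each holding
$$2^{p-1}+1+\sum_{i=1}^Fg_i2^{Li},\qquad g_i\in\{0,\dots,2h-1\},$$
where $p\ge L(F+1)+3$. Field $i$ *stores* the bit $\mathbf 1[g_i\ge h]$.

**Lemma 6.6 (Simulating a circuit).** Consider a layered circuit of AND, NOT and copy gates with fan-in and fan-out at most two. Suppose it has depth $D$ and at most $r^2$ gates per layer. Suppose also that its inputs are stored in $O(r)$ registers, each supplying at most $r$ inputs. If $p\ge Cr$ for a sufficiently large constant $C$, then $O(Dr)$ further floating-point neurons evaluate the circuit.

*Proof.* The bit just above a stored bit is zero. By Lemma 6.5 with $t=Li+L-1$, a neuron can read field $i$ of a register through its three weights from that register. Multiplying these weights by $\pm2^{Lj}$ commutes with rounding. It adds the bit to field $j$ of the result, or subtracts it.

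A new register can thus read one bit from *every* register of the preceding layer. The rounded products sum to an integer of magnitude below $2^p$, so rounding the sum has no effect. The bias supplies $2^{p-1}+1$ and a constant in each field. The field values
$$h-2+a+b,\qquad h-a,\qquad h-1+a$$
store $a\wedge b$, $\neg a$ and $a$, respectively.

Store each circuit layer in at most $r$ registers with at most $r$ fields each. The wires between consecutive layers form a bipartite multigraph on registers, of maximum degree at most $2r$. By Kőnig's edge-coloring theorem, it decomposes into $2r$ matchings.

Create one intermediate register per matching, and let it copy the bits carried by that matching. It reads at most one bit from each source, and each target reads at most one bit from it. Two layers of $O(r)$ neurons therefore simulate one circuit layer. The final affine function reads the output bit and subtracts $1/2$. $\square$

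**Theorem 6.7.** Fix $\Delta\ge2$. There is a constant $C$ such that, for every $p\ge Cn$, a floating-point network decides connectivity on all $n$-node graphs of maximum degree at most $\Delta$. It has one GIN layer of width $O(\log^2n)$, an average readout, and a layered head with $\sqrt n\,\mathrm{polylog}(n)$ neurons and polylogarithmic depth.

*Proof.* *Step 1: A small circuit.* Choose $O(\log n)$ subsets $T$ of $[n]$ with the following property: whenever $|S|\le\Delta$ and $v\in S$, some $T$ satisfies $T\cap S=\{v\}$. A uniformly random set works for a given $(S,v)$ with probability at least $2^{-\Delta}$, so a union bound gives such a family.

For each $T$, bit position $j$ and bit $\beta$, form the test set $\{v\in T:\mathrm{bit}_j(v)=\beta\}$. There are $O(\log^2n)$ test sets. The inputs of our circuit are the bits
$$\mathbf 1[\Gamma(u)\cap T'\ne\emptyset]$$
for all nodes $u$ and test sets $T'$.

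The set $\Gamma(u)\cap T$ is a singleton exactly when, for every $j$, just one of the two tests is positive. In that case the tests spell its element. A circuit of size $n\,\mathrm{polylog}(n)$ and polylogarithmic depth therefore lists all edges, in a list of length $O(n\log n)$ with possible blanks and repetitions.

Shiloach and Vishkin [SV82] decide connectivity from $M$ listed edges in $O(\log n)$ CRCW PRAM steps, using $O(n+M)$ processors and memory cells of $O(\log n)$ bits. Each concurrent read or write can be performed by sorting the requests with the memory cells and applying a parallel prefix computation. The whole circuit thus has size $n\,\mathrm{polylog}(n)$ and polylogarithmic depth. Bounding its fan-out and making it layered preserve these bounds. So it has the form required by Lemma 6.6, with $r=\sqrt n\,\mathrm{polylog}(n)$.

*Step 2: Loading the inputs.* Choose $L$ so that $h\ge\Delta$. Apply Lemma 6.1 to each test set $T'$ with $\varphi(u)=2^{Lu}$. For large $C$, the encoder and readout make no rounding error. They supply
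$$\sum_{v\in T'}\sum_{u\in\Gamma(v)}2^{Lu}=\sum_u|\Gamma(u)\cap T'|\,2^{Lu}.$$
Adding a constant gives a register with fields $g_u=h-1+|\Gamma(u)\cap T'|$. These fields store the required input bits.

Make $\lceil n/r\rceil$ copies of each such register, and let each copy supply at most $r$ inputs. This uses $O(r)$ registers, and Lemma 6.6 completes the proof. $\square$

### 6.4 Discussion

**Comparison to bit counting.** On stretched graphs, transmitting the pooled vector gives width bounds of order at most $n\log n/p$. These become trivial at $p=n\log n$. Theorem 5.5 has no dependence on precision for exact networks, and only logarithmic dependence in floating point.

**Exact arithmetic versus rounding.** On 2-regular graphs, Theorems 5.5, 6.4 and 6.7 apply to the same problem and the same class of architectures. Exact networks need $\Theta(n\log n)$ units. Floating-point networks with $Cn\le p\le2^{\sqrt n}$ need $\widetilde\Theta(\sqrt n)$. High-precision floating point therefore cannot be treated as real arithmetic when proving lower bounds on neurons.

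**What remains conditional.** Our heads are deep, so the constructions are consistent with [LLS+25]. For its one-hidden-layer floating-point head at polynomial precision, we exclude only the widths in Corollary 5.7, rather than every $d=O(n)$. By Theorem 6.7, going polynomially beyond $\sqrt n$ for average readout on bounded-degree graphs requires an argument that uses the depth of the head. For $s$-$t$ connectivity and for random features, our exact bound is $\Omega(n)$, which does not exclude large linear widths.

## 7 Conclusion

After constantly many message-passing layers, an exact head needs $\Theta(n\log n)$ neurons to decide connectivity from an average readout. In exact arithmetic, the connectivity and isomorphism theorems of [LLS+25] therefore hold without any complexity assumption. Floating-point rounding lowers the threshold to $\widetilde\Theta(\sqrt n)$ units on bounded-degree graphs. The main open case is an unconditional superlinear bound for a shallow floating-point head at polynomial precision.

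## References

- [AGM12] K. J. Ahn, S. Guha, A. McGregor. Analyzing graph structure via linear measurements. SODA, 2012.
- [AKS83] M. Ajtai, J. Komlós, E. Szemerédi. An $O(n\log n)$ sorting network. STOC, 1983.
- [CGWS24] G. Cui, Y. Guo, Z. Wei, H.-H. Su. How hard is it for message-passing GNNs to simulate one step of the Weisfeiler-Lehman test? arXiv:2410.01308.
- [Chi24] D. Chiang. Transformers in uniform $\mathsf{TC}^0$. arXiv:2409.13629.
- [Clo53] C. Clos. A study of non-blocking switching networks. Bell System Technical Journal, 1953.
- [CLV19] A. Chattopadhyay, S. Lovett, M. Vinyals. Equality alone does not simulate randomness. CCC, 2019.
- [Dek71] T. J. Dekker. A floating-point technique for extending the available precision. Numerische Mathematik, 1971.
- [Foe17] J. Foerster. Nonlinear computation in deep linear networks. OpenAI blog, 2017.
- [Gro24] M. Grohe. The descriptive complexity of graph neural networks. TheoretiCS, 2024.
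- [IKL+12] G. Ivanyos, H. Klauck, T. Lee, M. Santha, R. de Wolf. New bounds on the classical and quantum communication complexity of some graph properties. FSTTCS, 2012.
- [Koz24] A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv preprint, 2024.
- [LLS+25] X. Li, Y. Liang, Z. Shi, Z. Song, W. Wang, J. Zhang. On the computational capability of graph neural networks: A circuit complexity bound perspective. arXiv preprint, 2025.
- [Lou20a] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- [Lou20b] A. Loukas. How hard is to distinguish graphs with graph neural networks? NeurIPS, 2020.
- [NBV+26] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
- [ROS94] V. Roychowdhury, A. Orlitsky, K.-Y. Siu. Lower bounds on threshold and related circuits via communication complexity. IEEE Transactions on Information Theory, 1994.
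- [RS95] R. Raz, B. Spieker. On the "log rank"-conjecture in communication complexity. Combinatorica, 1995.
- [SV82] Y. Shiloach, U. Vishkin. An $O(\log n)$ parallel connectivity algorithm. Journal of Algorithms, 1982.
- [Zha26] Z. Zhang. Settling nondeterministic communication complexity of graph connectivity. arXiv:2610.32346.
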